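# Two Thresholds for Reachability in Random Catalogs under Shared, Prediction-Preserving Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Curmei, Dean and Recht showed that a rank-$d$ matrix factorization recommender can be modified, without changing its predictions, so that a user who controls $d+1$ sufficiently rich, unbounded ratings can reach every item. We determine how far the number $K$ of controlled ratings can be reduced when ratings are bounded. We consider $m$ independent item factors and a population of user factors, both with bounded densities on the unit ball. Predictions are preserved exactly, and all users share one affine update that moves no score by more than a gain $L$. We fix $d$ and $K$ and let $m$ grow.

For $2\le K<d$, the best achievable average of max reachability has two thresholds in $L$, each an explicit power of $m$. It tends to $0$ below the first and to $1$ above the second. Between them it tends to the largest fraction of users in a halfspace through the origin, which is $1/2$ for a symmetric population. At a fixed and sufficiently large gain, it is $\Theta(m^{K/d-1})$ for $K<d$, tends to the same fraction for $K=d$, and equals $1$ for $K>d$.

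## 1 Introduction

A recommender system both predicts what people will like and responds when they ask for something else. Reachability measures the second ability: it is the largest probability with which a user can obtain a given item by changing a few ratings. A designer would like to know how much reachability can be added to a trained model while its predictions are left alone.

Curmei, Dean and Recht (2021, Proposition 3) gave an encouraging answer. After one coordinate is appended to a rank-$d$ factorization, every item is reachable by any user with $d+1$ sufficiently rich action items and real-valued ratings. Their audits, however, use bounded ratings and fewer action items than latent dimensions. The count $d+1$ might also look like an artifact of the construction. If scores may move arbitrarily far, two action items suffice, since the items' response vectors can be placed on a large circle.

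We therefore bound the *gain* $L$, the largest change in a score that an action can cause. We take $m$ independent item factors and a population of users, both with bounded densities on the unit ball of $\mathbb R^d$. We then optimize over all soft-max temperatures and all affine updates that use $K$ action items, preserve the predictions exactly, and are shared by the population. Let $V_m(K,L)$ be the resulting average of max reachability over users and items.

Our main result locates the transitions of $V_m$ for fixed $2\le K\le d$ as $m\to\infty$. Let $h$ be the largest fraction of users in a halfspace through the origin, and put
$$\Lambda_r=m^{\frac{4(d-r)}{(K-1)(2d-r)}},\qquad r\in\{K-1,K\}. \tag{1}$$
Theorem 1 gives the following limits.

| Gain | Limit of $V_m(K,L)$ |
|---|---|
| $L\ll\Lambda_K$, with $K<d$ | $0$ |
| $\Lambda_K\ll L\ll\Lambda_{K-1}$ | $h$ |
| $L\gg\Lambda_{K-1}$ | $1$ |

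For example, take $d=3$, $K=2$ and a symmetric population. The limit is exactly $1/2$ throughout $m\ll L\ll m^{8/5}$. This plateau arises because serving users with opposed tastes uses up one dimension of the action space.

Theorem 2 treats a fixed, sufficiently large gain. Then $V_m=\Theta(m^{K/d-1})$ for $K<d$, $V_m\to h$ for $K=d$, and $V_m=1$ for $K>d$. In this setting the count $d+1$ is therefore optimal whenever $h<1$, even if only most users need to reach most items.

Section 2 defines the setting and reduces it to top-1 recommendation. Section 3 shows that the items reachable by a spanning set of users lie on a limited number of surfaces. Section 4 gives matching constructions, and Section 5 treats fixed gain.

### 1.1 Related Work

Dean, Rich and Recht (2020) introduced reachability and related it to vertices of convex hulls. Curmei et al. (2021) extended it to stochastic selection, and their construction is the closest result to ours. Later work audits multi-step reachability and stability (Sharma et al., 2024) and the controllability of black-box systems (Zhou et al., 2026). We are not aware of earlier bounds on reachability that hold over all prediction-preserving updates of a given gain.

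A second line of work asks which sets or rankings a low-dimensional embedding can retrieve (Guo et al., 2021; Ohsaka and Togashi, 2023; Weller et al., 2025). Bangachev et al. (2026) obtain sharp relations between dimension and margin. In those problems a query can be placed anywhere in the embedding space. Here the predictions are prescribed, and each user can move only in a bounded $K$-dimensional set around their own starting point.

Our proofs use several known ideas. Arias-Castro, Donoho, Huo and Tovey (2005) showed that a twice differentiable $r$-dimensional surface with bounded derivatives can pass through order $m^{r/(2d-r)}$ of $m$ random points. Proposition 4 is their entropy argument, with Bronshtein's theorem in place of smoothness. The case of curves also appears in vehicle routing (Savla, Bullo and Frazzoli, 2009). We use the device of moving points along outward normals (Dudley, 1974; Bronshtein and Ivanov, 1975), the parametrization of monotone sets (Minty, 1962), random sampling (Clarkson and Shor, 1989), and the paraboloid lifting (Edelsbrunner and Seidel, 1986). The new step is the correspondence between reachability and covers by surfaces. The gain fixes the number of surfaces, and disagreement among users fixes their dimension.

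## 2 Reachability with Bounded Gain

### 2.1 Recommender Setting

**Users and items.** Fix $d\ge2$. The target items have factors $q_1,\dots,q_m$, drawn independently from a distribution $\nu$. A user is a factor $p$ drawn from a distribution $\mu$. Throughout, $\mu$ and $\nu$ are supported on the unit ball of $\mathbb R^d$ and have bounded densities. The predicted score of item $j$ is $\langle p,q_j\rangle$.

We write $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They depend only on $d,K,\mu,\nu$ unless we indicate otherwise.

**User action model.** Each user rates $K$ action items, which are not targets. The action $a\in[-1,1]^K$ records how far these ratings are from their predicted values.

**Recommender model.** After action $a$, the scores are
$$s_j(p,a)=\langle p,q_j\rangle+\langle a,b_j\rangle. \tag{2}$$
The matrix $B$ with rows $b_j\in\mathbb R^K$ may depend on the whole catalog and on $\mu$, but not on $p$. Its *gain* is $\max_j\|b_j\|_1$. Items are selected by soft-max with parameter $\beta\ge0$, so max reachability is
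$$\rho^\star(p,j)=\max_{a\in[-1,1]^K}\frac{e^{\beta s_j(p,a)}}{\sum_i e^{\beta s_i(p,a)}}.$$

**Example 1.** Consider any factorization $\tilde p,\tilde q_j$, of any latent dimension, that gives the same predictions. Let $\tilde Q_{\mathcal A}$ have the factors of the action items as rows. One gradient step of size $\alpha$ on the squared loss gives $\tilde p^+=\tilde p+\alpha\tilde Q_{\mathcal A}^\top a$. This is (2) with $b_j=\alpha\tilde Q_{\mathcal A}\tilde q_j$.

Conversely, every $B$ arises in this way with $K$ extra latent dimensions. If $Q_{\mathcal A}$ holds the original factors of the action items, take
$$\tilde p=(p,0),\qquad \tilde Q_{\mathcal A}=[\,Q_{\mathcal A}\ \ I_K\,],\qquad \tilde q_j=(q_j,\ b_j/\alpha-Q_{\mathcal A}q_j).$$

Thus (2) describes exactly the prediction-preserving factorizations under the gradient update of Curmei et al., with a common set of action items.

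Centering the action set costs only a constant factor. If predictions lie in $[-1,1]$ and ratings in $[-2,2]$, each user's action set lies between $[-1,1]^K$ and $[-3,3]^K$. This amounts to a factor of at most $3$ in the gain.

### 2.2 Best Achievable Availability

The best-case availability of item $j$ is $\int\rho^\star(p,j)\,d\mu(p)$. We average it over items and let the designer choose the system after seeing the catalog.

**Definition 1 (Achievable availability).** Let
$$V_m(K,L)=\mathbb E\,\sup_{B,\beta}\ \frac1m\sum_{j=1}^m\int\rho^\star(p,j)\,d\mu(p),$$
where $B$ ranges over matrices of gain at most $L$ and the expectation is over the catalog.

By averaging, upper bounds on $V_m$ also apply when each user's matrix is drawn at random, with gain at most $L$, independently of $p$. This covers action items that are sampled independently of taste.

**Definition 2 (Agreement).** The *agreement* of the population is
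$$h=\sup_{\|v\|=1}\mu\{p:\langle v,p\rangle>0\}.$$

We always have $h\ge1/2$, with equality if $\mu$ is symmetric about the origin.

### 2.3 Reduction to Deterministic Recommendation

Call item $j$ *top-$N$ reachable* by $p$ if, for some action, at most $N-1$ other items score at least as high as $j$. In particular, top-1 reachability requires a strict maximum. Let $T_m^N$ be the quantity in Definition 1 with $\rho^\star(p,j)$ replaced by the indicator of top-$N$ reachability, and write $T_m=T_m^1$. We suppress $K$ and $L$.

**Proposition 1.** For every integer $N\ge1$ and every $\varepsilon\in(0,1)$,
$$T_m\le V_m\le T_m^N+\frac1N,\qquad V_m\le\sum_{\ell\ge0}2^{1-\ell}\,T_m^{2^\ell},\qquad(1-\varepsilon)\,T_m^N\le T_{\lceil\varepsilon m/N\rceil}.$$

*Proof.* If $j$ is top-1 reachable, then $\rho^\star(p,j)\to1$ as $\beta\to\infty$. Fatou's lemma gives $T_m\le V_m$.

If $j$ is not top-$N$ reachable, then under every action at least $N$ other items are at least as likely as $j$. Hence $\rho^\star(p,j)\le1/(N+1)$ for all $\beta$, which gives the second inequality. It also shows that $\rho^\star(p,j)\le2^{1-\ell}$ for the least $\ell$ such that $j$ is top-$2^\ell$ reachable. This gives the third.

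For the last inequality, fix the catalog and $B$, and keep a uniformly random subset of $m'=\lceil\varepsilon m/N\rceil$ items. Suppose that $j$ is top-$N$ reachable by $p$, and fix an action that shows this. Given that $j$ is kept, the probability that one of its at most $N-1$ competitors is kept is at most $N(m'-1)/m\le\varepsilon$. Otherwise $j$ is top-1 reachable within the subset. So the expected top-1 fraction in the subset is at least $1-\varepsilon$ times the top-$N$ fraction in the catalog. The subset is itself an independent sample of size $m'$ from $\nu$, so taking suprema and expectations proves the claim. ∎

Random selection therefore cannot overcome the top-1 limits that we prove next.

## 3 Geometry of Shared Updates

In this section we study the items that are reachable by each of a few fixed users. We show that their factors lie on $O(L^{(K-1)/2})$ surfaces, and then count the random points on such surfaces.

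### 3.1 Items That Several Users Can Reach

The first step splits a system of large gain into parts on which score differences are bounded.

**Proposition 2.** Let $K\ge2$ and $L\ge1$. Suppose that finitely many pairs $a_j,b_j\in\mathbb R^K$ satisfy $\|a_j\|\le1$, $\|b_j\|\le L$, and $\langle a_j,b_j-b_i\rangle\ge-1$ for all $i,j$. Then the indices can be partitioned into at most $CL^{(K-1)/2}$ parts so that $\langle a_j,b_j-b_i\rangle\le11$ whenever $i$ and $j$ are in the same part.

*Proof.* The indices with $\|a_j\|\le1/L$ form one part, on which the inner product is at most $2$. Group the others by the value $t\in\{1,\frac12,\frac14,\dots\}$ with $t/2<\|a_j\|\le t$. Then $t>1/L$.

Fix $t$, and put $\theta_j=a_j/\|a_j\|$ and $w=\sqrt{L/t}$. We have $1/t\le w\le L$ and
$$\langle\theta_j,b_j-b_i\rangle\ge-2/t\quad\text{for all }i. \tag{3}$$
Let $H$ be the set of points within distance $L$ of the convex hull of all the $b_i$. The point $z_j=b_j+L\theta_j$ lies in $H$. By (3), the maximum of $\langle\theta_j,\cdot\rangle$ on $H$ is at most $\langle\theta_j,z_j\rangle+2/t$. Hence $z_j$ is within $2/t\le2w$ of $\partial H$.

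The nearest-point projection maps the sphere of radius $3L$ onto $\partial H$ and is 1-Lipschitz. So $\partial H$ is covered by $C(L/w)^{K-1}=C(Lt)^{(K-1)/2}$ balls of radius $w$. We can therefore split the group into this many parts, with $\|z_j-z_i\|\le6w$ in each. Within a part,
$$4L\,\langle\theta_j-\theta_i,\,b_j-b_i\rangle\le\|z_j-z_i\|^2\le36L/t.$$
Together with (3) for the index $i$, this gives $\langle\theta_j,b_j-b_i\rangle\le11/t$, and so $\langle a_j,b_j-b_i\rangle\le11$. Since $K\ge2$, the numbers of parts form a geometric series in $t$, with sum at most $CL^{(K-1)/2}$. ∎

**Definition 3 (Patch).** An *$(r,M)$-patch* is the image of a map $[-1,1]^r\to\mathbb R^d$ in which each coordinate is a difference of two convex functions that are $M$-Lipschitz and bounded by $M$ in absolute value.

**Proposition 3.** Let $K\ge2$, and let $p_1,\dots,p_n$ be vectors in the unit ball that span $\mathbb R^d$. There are $C$ and $M$, depending only on $K$ and these vectors, such that the following holds for every catalog in the unit ball, every $L\ge1$, and every $B$ of gain at most $L$. Let $X$ be the set of items that are top-1 reachable by all of $p_1,\dots,p_n$.

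1. The factors of $X$ lie on at most $CL^{(K-1)/2}$ $(K,M)$-patches.
2. If $\sum_up_u=0$, they lie on at most $CL^{(K-1)/2}$ $(K-1,M)$-patches.

*Proof.* For $j\in X$, choose actions $a_{uj}$ with
$$\langle p_u,q_j-q_i\rangle+\langle a_{uj},b_j-b_i\rangle>0\quad\text{for all }i\ne j. \tag{4}$$
Then $\langle a_{uj},b_j-b_i\rangle\ge-2$. So Proposition 2 applies to $a_j=\frac1{2n\sqrt K}\sum_ua_{uj}$ and $b_j$. Fix one of its parts $Y$. For $i,j\in Y$, the $n$ numbers $\langle a_{uj},b_j-b_i\rangle$ are each at least $-2$ and have sum at most $22n\sqrt K$. Hence
$$|\langle a_{uj},b_j-b_i\rangle|\le C_1:=24n\sqrt K. \tag{5}$$

We now choose coordinates on $Y$ in which $L$ no longer appears. Fix $j_0\in Y$. Among the vectors $b_i-b_{j_0}$ with $i\in Y$, choose a basis of their span whose parallelepiped has the largest volume. Let $E$ be the $K\times K$ matrix with these columns, padded with zero columns. By Cramer's rule, $b_i-b_{j_0}=Ex_i$ for some $x_i\in[-1,1]^K$. Each nonzero column has the form $(b_j-b_{j_0})-(b_j-b_i)$, so (5) shows that $w_{uj}=E^\top a_{uj}$ has entries at most $2C_1$ in absolute value.

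Define
$$f_u(x)=\max_{j\in Y}\ \big[\langle w_{uj},x-x_j\rangle-\langle p_u,q_j\rangle\big].$$
This function is convex and $\lambda$-Lipschitz on $\mathbb R^K$, with $\lambda=2C_1\sqrt K$. Since $\langle w_{uj},x_i-x_j\rangle=\langle a_{uj},b_i-b_j\rangle$, inequality (4) shows that the maximum at $x_i$ is attained by $j=i$. Thus
$$f_u(x_i)=-\langle p_u,q_i\rangle\quad\text{for }i\in Y. \tag{6}$$
In particular, $f_u$ is bounded by a constant on the cube. Because the $p_u$ span $\mathbb R^d$, each coordinate of $q_i$ is a fixed linear combination of $f_1(x_i),\dots,f_n(x_i)$. Separating positive and negative coefficients shows that the factors of $Y$ lie on one $(K,M)$-patch. This proves the first claim.

Now suppose that $\sum_up_u=0$. A single point lies on a constant patch, so assume $|Y|\ge2$. Put $w_j=\sum_uw_{uj}$. Summing (4) over $u$ cancels the predictions and leaves
$$\langle w_j,x_j-x_i\rangle>0\quad\text{for distinct }i,j\in Y. \tag{7}$$
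So $w_j\ne0$. Split $Y$ into $2K$ classes by the index and sign of an entry of $w_j$ with largest absolute value, and fix one class. After permuting and reflecting coordinates, each $w_j$ in the class is a positive multiple of $(v_j,-1)$ with $\|v_j\|_\infty\le1$.

Write $x_j=(y_j,z_j)\in\mathbb R^{K-1}\times\mathbb R$, and let
$$g(y)=\max_j\ \big[z_j+\langle v_j,y-y_j\rangle\big],$$
with the maximum over the class. Then $g$ is convex and $\sqrt K$-Lipschitz, and (7) gives $g(y_i)=z_i$ on the class. The function $f_u(y,z)+\lambda z$ is convex, and it is nondecreasing in $z$. Hence
$$f_u(y,g(y))=\big[f_u(y,g(y))+\lambda g(y)\big]-\lambda g(y)$$
is a difference of convex functions of $y$. Both have bounded values and bounded Lipschitz constants on $[-1,1]^{K-1}$. By (6), the factors of the class lie on one $(K-1,M)$-patch. ∎

Inequality (7) is the source of the plateau. When users' tastes cancel, the items they can all reach must have response vectors in convex position. These vectors lie on a convex surface, which has only $K-1$ dimensions.

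### 3.2 Limits on Availability

We use the following theorem of Bronshtein (1976). For $0<\eta\le1$, the convex functions on $[-1,1]^r$ that are $M$-Lipschitz and bounded by $M$ have an $\eta$-net in the supremum norm of size at most $\exp(C_{r,M}\,\eta^{-r/2})$. We also use that a binomial variable $\xi$ satisfies
$$\mathbb E\,e^{\xi}\le e^{2\,\mathbb E\xi}. \tag{8}$$

**Proposition 4.** Let $1\le r<d$ and $M\ge1$. There is a random variable $Z$ with $\mathbb EZ\le C_M\,m^{r/(2d-r)}$ such that every $(r,M)$-patch contains at most $Z$ of $q_1,\dots,q_m$.

*Proof.* Approximate the $2d$ convex functions that define a patch by elements of the net. This gives a family of at most $\exp(C_M\eta^{-r/2})$ patches such that every patch lies in the $2\sqrt d\,\eta$-neighborhood of one of them. Each neighborhood is covered by $C_M\eta^{-r}$ balls of radius $C_M\eta$, so its $\nu$-mass is at most $C_M\eta^{d-r}$.

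Let $Z$ be the largest number of factors in one of these neighborhoods. By Jensen's inequality and (8),
$$\mathbb EZ\le\log\mathbb Ee^Z\le C_M\big(\eta^{-r/2}+m\eta^{d-r}\big).$$
Take $\eta=m^{-2/(2d-r)}$. ∎

Different items may be reachable by different users. Convexity lets us reduce to finitely many fixed groups of users.

**Proposition 5.** Let $2\le K\le d$, $L\ge1$ and $\varepsilon>0$. Then
$$V_m(K,L)\le h+\varepsilon+C_\varepsilon\,(L/\Lambda_{K-1})^{(K-1)/2}.$$
If $K<d$, then also
$$V_m(K,L)\le\varepsilon+C_\varepsilon\,(L/\Lambda_K)^{(K-1)/2}.$$

*Proof.* Assume $\varepsilon<1$. We first prove the bounds for $T_m$. Let $U_j$ be the set of $p$ in the unit ball by which $j$ is top-1 reachable. It is convex, since it is the projection of a convex set of pairs $(p,a)$. Since $\mu$ has bounded density, a slab of width $w$ has mass at most $Cw$. Note also that, by (1),
$$\frac1m\,L^{(K-1)/2}\,m^{r/(2d-r)}=(L/\Lambda_r)^{(K-1)/2}. \tag{9}$$

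If $U_j$ misses a point of norm at most $\kappa$, then it lies in a halfspace $\{p:\langle v,p\rangle\ge-\kappa\}$ with $\|v\|=1$. In that case $\mu(U_j)\le h+C\kappa$. Choose $\kappa\in(0,1]$ with $C\kappa\le\varepsilon$. Every item with $\mu(U_j)>h+\varepsilon$ is then reachable by all of the users $\pm\kappa e_1,\dots,\pm\kappa e_d$. These users span $\mathbb R^d$ and sum to zero. By Propositions 3 and 4 with $r=K-1$, the number of such items is at most $C_\varepsilon L^{(K-1)/2}Z$, simultaneously for all $B$. With (9), this gives the first bound for $T_m$.

Next suppose that $K<d$ and $\mu(U_j)>\varepsilon$. Then $U_j$ has width at least $c\varepsilon$ in every direction. By John's theorem, a convex body lies in the $d$-fold concentric dilate of some inscribed ellipsoid. So $U_j$ contains a ball of radius $\sigma=c\varepsilon$. Fix a finite $\sigma/2$-net of the unit ball. For each net point, fix a basis of $\mathbb R^d$ whose vectors lie in the unit ball and within distance less than $\sigma/2$ of that point. Then $U_j$ contains one of these bases. Applying Propositions 3 and 4 with $r=K$ to each basis gives the second bound for $T_m$.

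Finally, Proposition 1 with $N=\lceil1/\varepsilon\rceil$ gives $V_m\le T_{m'}+2\varepsilon$, where $m'=\lceil\varepsilon m/N\rceil$. Replacing $m$ by $m'$ changes $\Lambda_r$ by a factor bounded in terms of $\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

The proof also shows how access is limited below $\Lambda_{K-1}$. For almost every item, the users who can rank it first are confined to a halfspace whose boundary passes close to the origin.

## 4 Attaining the Thresholds

We now match both bounds. The construction cuts the catalog into thin $r$-dimensional layers and places their response vectors side by side along a paraboloid. An action selects a layer and a position within it.

**Proposition 6.** Let $2\le K\le d$ and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that $V_m(K,L)\ge h-2\varepsilon$ when $L\ge C_\varepsilon\Lambda_K$, and $V_m(K,L)\ge1-\varepsilon$ when $L\ge C_\varepsilon\Lambda_{K-1}$.

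*Proof.* Let $k=K-1$ and $r\in\{k,K\}$. In orthonormal coordinates, write $q=(x,t,z)$ and $p=(p_x,p_t,p_z)$, with $x\in\mathbb R^k$ and $z\in\mathbb R^{d-r}$.

- If $r=K$, then $t$ is a scalar. Choose the coordinates and $\tau\in(0,1]$ so that $\mu\{p_t\ge\tau\}\ge h-\varepsilon$. Call the users with $p_t\ge\tau$ *served*.
- If $r=k$, then there is no coordinate $t$, and all terms involving it are omitted below. Put $\tau=1$ and call every user served.

Let $\eta\in(0,1]$. Partition the $z$-space into grid cubes of diameter at most $\eta$, so that $J\le C\eta^{-(d-r)}$ of them meet the unit ball. When $r=d$ there is one cube. A *layer* is the set of items whose $z$-coordinate lies in a given cube.

Put $S=12/\tau$. Assign to the $J$ cubes distinct points of the lattice $(S+2)\mathbb Z^k$, each of norm at most $CSJ^{1/k}$. Let $u_j$ be the sum of $x_j$ and the lattice point of the layer of $j$. Then $\|u_i-u_j\|\ge S$ for items in different layers, and $\max(1,\|u_j\|)\le R:=CSJ^{1/k}$. Define
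$$b_j=\big(2R\,u_j,\ -\|u_j\|^2-(t_j+2)^2\big).$$
The gain is at most $CR^2\le C_\varepsilon\,\eta^{-2(d-r)/k}$.

Fix a served user $p$ and a goal item $j$. Let $\gamma=p_t/(2(t_j+2))$ if $r=K$, and $\gamma=1/6$ if $r=k$. In both cases $\tau/6\le\gamma\le1/2$. The action
$$a=\Big(\frac{2\gamma u_j-p_x}{2R},\ \gamma\Big)$$
therefore lies in $[-1,1]^K$. Write $\Delta$ for the value at item $i$ minus the value at item $j$. Expanding the squares gives
$$s_i(p,a)-s_j(p,a)=\langle p_x,\Delta x-\Delta u\rangle+\langle p_z,\Delta z\rangle-\gamma\big(\|\Delta u\|^2+(\Delta t)^2\big). \tag{10}$$

If $i$ is in another layer, then (10) is at most $2+\|\Delta u\|-(\tau/6)\|\Delta u\|^2$. This is negative because $\|\Delta u\|\ge12/\tau$.

If $i$ is in the same layer, then $\Delta u=\Delta x$, and (10) is at most $\eta-(\tau/6)\|(\Delta x,\Delta t)\|^2$. Call $j$ *crowded* if some other item in its layer has $\|(\Delta x,\Delta t)\|\le\sqrt{6\eta/\tau}$. Every item that is not crowded is top-1 reachable by every served user.

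Since $\nu$ has bounded density,
$$\mathbb P(j\text{ is crowded})\le C\,m\,\eta^{d-r}(\eta/\tau)^{r/2}.$$
This is at most $\varepsilon$ for $\eta=c_\varepsilon m^{-2/(2d-r)}$. With this choice the gain is at most $C_\varepsilon\Lambda_r$, and $V_m\ge T_m\ge(1-\varepsilon)\,\mu(\text{served})$. ∎

**Theorem 1.** In the setting of Section 2.1, fix $2\le K\le d$. Let $L=L(m)\ge1$, and let $m\to\infty$.

1. If $K<d$ and $L/\Lambda_K\to0$, then $V_m(K,L)\to0$.
2. If $L/\Lambda_K\to\infty$ and $L/\Lambda_{K-1}\to0$, then $V_m(K,L)\to h$.
3. If $L/\Lambda_{K-1}\to\infty$, then $V_m(K,L)\to1$.

*Proof.* Apply Propositions 5 and 6, let $m\to\infty$, and then let $\varepsilon\to0$. ∎

The ratio $\Lambda_{K-1}/\Lambda_K$ is a positive power of $m$. So there is a polynomially wide range in which raising the gain does not improve the limiting availability.

The same limits hold for the best achievable average discovery, the fraction of items with $\rho^\star$ above a fixed threshold $\rho_t\in(0,1)$. Indeed, such items are top-$\lceil1/\rho_t\rceil$ reachable, so Proposition 1 and the bounds on $T_m$ apply.

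## 5 Reachability at Fixed Gain

If updated scores must stay within a fixed rating scale, the gain cannot grow with the catalog. We now find the value of each action item in this regime. Constants in this section may depend on $L$.

**Theorem 2.** In the setting of Section 2.1, fix $L\ge3\sqrt d+24$.

1. If $1\le K<d$, then $c\,m^{K/d-1}\le V_m(K,L)\le C\,m^{K/d-1}$.
2. If $K=d$, then $V_m(K,L)\ge h$ for all $m$, and $V_m(K,L)\to h$ as $m\to\infty$.
3. If $K\ge d+1$, then $V_m(K,L)=1$ for all $m$.

*Proof.* We begin with the lower bounds. Extra action items can be ignored, so assume $K\le d+1$. In orthonormal coordinates, write $q=(q',q'')$ with $q'\in\mathbb R^{K-1}$, and split $p$ in the same way. For a point $o=(0,o'')$ with $\|o\|\le3$, define
$$b_j=3\big(q_j',\ -\tfrac12\|q_j-o\|^2\big).$$
The gain is at most $3\sqrt d+24$. For a goal item $j$ and $\gamma\in(0,2]$, the action $a=\frac13(\gamma q_j'-p',\gamma)$ is allowed. Up to a term independent of $i$, it gives
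$$s_i(p,a)=-\tfrac\gamma2\|q_i-y\|^2,\qquad y=(q_j',\ o''+p''/\gamma).$$
Let $\delta_j$ be the minimum of $1$ and the distance from $q_j$ to the nearest other factor. Almost surely $\delta_j>0$. Item $j$ is top-1 reachable if, for some such $\gamma$,
$$\|o''+p''/\gamma-q_j''\|<\delta_j/2. \tag{11}$$

For $K=d+1$, the left side of (11) is zero, which proves the third claim.

For $K=d$, let $q''$ be the coordinate along any unit vector $v$, and take $o''=-2$. Each user with $p''>0$ satisfies (11) with $\gamma=p''/(q_j''+2)$. Hence $V_m\ge h$. Proposition 5 gives the limit, which proves the second claim.

For $K<d$, draw $o''$ uniformly from the ball of radius $3$ in $\mathbb R^{d-K+1}$. Condition (11) holds for some $\gamma\in[1,2]$ when $o''$ is at distance less than $\delta_j/2$ from the segment $\{q_j''-sp'':\frac12\le s\le1\}$. This neighborhood lies inside the ball, so it has probability at least $c\|p''\|\delta_j^{d-K}$. Since $\nu$ has bounded density, $\delta_j\ge cm^{-1/d}$ with probability at least $1/2$. Averaging over $o''$, $p$ and the catalog gives $V_m\ge T_m\ge c\,m^{K/d-1}$.

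It remains to prove the upper bound for $K<d$. Subdivide $[-1,1]^d$ dyadically, so that cubes of level $\ell$ have side $2^{1-\ell}$. Use the levels $0\le\ell\le D:=\lceil(\log_2m)/d\rceil$. For a set $X$ of items, let $\mathcal T(X)$ be the tree of those cubes that contain a factor of $X$. Let $X_p$ be the set of items that are top-1 reachable by $p$.

We first bound the average size of $\mathcal T(X_p)$, for every catalog and every $B$. Suppose that $j$ scores highest at $(p,a)$ and that $i$ scores highest at $(\bar p,\bar a)$. Adding the two optimality inequalities gives
$$\langle p-\bar p,q_j-q_i\rangle+\langle a-\bar a,b_j-b_i\rangle\ge0.$$
It follows that
$$\|p-\bar p\|^2+\|q_j-q_i\|^2\le\big\|(p+q_j,\,a+b_j)-(\bar p+q_i,\,\bar a+b_i)\big\|^2.$$
The points $(p+q_j,a+b_j)$ lie in a ball of radius $C$ in $\mathbb R^{d+K}$. So the set $\{(p,q_j):j\in X_p\}$ is covered by $C2^{\ell(d+K)}$ sets of diameter $2^{-\ell}$. It therefore meets at most $C2^{\ell(d+K)}$ products of two cubes of level $\ell$. Each such cube has $\mu$-mass at most $C2^{-\ell d}$. Summing over levels,
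$$\int|\mathcal T(X_p)|\,d\mu(p)\le C\sum_{\ell=0}^D2^{\ell K}\le C\,m^{K/d}. \tag{12}$$

Next we compare $|X|$ with $|\mathcal T(X)|$, by a counting argument of the kind used for greedy lattice animals (Cox et al., 1993). There are at most $2^{2^dn}$ rooted trees of dyadic cubes with $n$ nodes, since a tree is determined by listing which children of each node are present. For such a tree $\mathcal T$, let $\xi(\mathcal T)$ count the factors in its cubes of level $D$. This variable is binomial with mean at most $C|\mathcal T|$. By (8), for a large enough constant $C_2$,
$$Z=\sum_{\mathcal T}e^{\xi(\mathcal T)-C_2|\mathcal T|}\quad\text{satisfies}\quad\mathbb EZ\le1.$$
Since $x\le e^x$, every set $X$ satisfies $|X|\le C_2|\mathcal T(X)|+Z$. With (12), this gives $T_m\le C\,m^{K/d-1}$ for every $m\ge1$.

Finally, Proposition 1 with $\varepsilon=1/2$ gives $T_m^N\le C(N/m)^{1-K/d}$. Therefore
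$$V_m\le\sum_{\ell\ge0}2^{1-\ell}\,T_m^{2^\ell}\le C\,m^{K/d-1}\sum_{\ell\ge0}2^{-\ell K/d}\le C\,m^{K/d-1}.\qquad∎$$

With $K<d$ action items and fixed gain, the best design lets an average user reach order $m^{K/d}$ items. Additional latent dimensions and the choice of temperature can improve on the paraboloid construction only by a constant factor.

## 6 Discussion

We have determined, for large random catalogs, what a shared update can achieve without changing any prediction. At fixed gain and with $h<1$, the $d+1$ action items of Curmei et al. are necessary. Any number $2\le K\le d$ can be compensated by a polynomially large gain, and serving the whole population requires a higher power of $m$ than serving a halfspace of it.

Two assumptions are essential for the plateau at $K=d$. The first is that the update does not depend on taste. If users with $\langle v,p\rangle>0$ receive the matrix of Theorem 2 for the direction $v$, and the others receive the one for $-v$, then almost every user reaches every item. Our bounds thus do not cover taste-dependent action sets such as *Next K*. The second is that predictions are preserved exactly. If $\varepsilon\|q_j\|^2$ is subtracted from each prediction, for any $0<\varepsilon\le1/2$, then $b_j=2q_j$ lets every user reach item $j$ with the action $\varepsilon q_j-p/2$.

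The results are asymptotic in $m$, with constants that depend on $d$. They give no numerical conclusion for a model with dozens of latent dimensions and a few thousand items. The upper bounds hold at every temperature, while the constructions take $\beta$ large and add $K$ latent dimensions rather than one.

Two questions remain open. We do not know the limit of $V_m$ when $L$ is a constant multiple of a growing threshold. We also do not know whether both thresholds can be attained with a single extra latent dimension.
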